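# Continuous feedback on manifolds: almost global convergence for controllable analytic discrete-time systems, with an application to SO(3)

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model predictive control (MPC) achieves global stability on manifolds by means of a discontinuous control law. We determine how much of this a continuous law can achieve. Consider any real-analytic, asymptotically controllable discrete-time system on an $n$-dimensional manifold, with open constraints that are convex in the input. We construct a continuous, time-invariant feedback under which all initial states outside a set of Hausdorff dimension at most $n-1$ converge to the equilibrium. No rank condition or affine structure is needed. If the optimal cost is finite and continuous at the equilibrium, the mean cost over a prescribed compact set can be made arbitrarily close to optimal. If a continuous terminal law and terminal cost also exist, the equilibrium is asymptotically stable, and on a compact manifold the feedback is a uniform limit of globally stabilizing MPC laws. For smooth systems that evolve in a compact set, always admit the zero input, satisfy rank conditions and have a stabilizable linearization, we obtain a Lipschitz law with the bound $n-1+\varepsilon$. In general, the first law cannot be made Lipschitz and the second cannot be made $C^1$. For spacecraft attitude stabilization, the bound $n-1$ is exact.

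## 1. Introduction

The topology of a state space can prevent a continuous control law from being globally stabilizing [2]. Kalabić, Gupta, Di Cairano, Bloch and Kolmanovsky [1] studied this obstruction in discrete time. They showed that MPC overcomes it on a compact manifold whenever every state can be steered to the equilibrium and a local control law is available. The price is a discontinuity in the feedback.

Obstructions also arise without any topology in the state space. As a motivating example, consider the system of [3],
$$x_{1,k+1}=x_{1,k}+u_k,\qquad x_{2,k+1}=x_{2,k}+u_k^3. \tag{1}$$
Every state can be steered to the origin in three steps, by inputs that tend to zero with the state. MPC stabilizes (1), but no continuous law does.

These results show that a continuous law must fail somewhere, but not how badly. The question matters whenever an MPC law is replaced by a continuous approximation, such as a neural network [4]. Interpolating across the discontinuities does not answer it, because the interpolation layer may contain new attractors.

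Controllability is known to imply stabilizability by discontinuous feedback [5, 6, 7] and, for driftless systems, by time-varying feedback [8]. Almost global stabilizers are classical for mechanical systems [9]. Densities and Lyapunov measures certify almost everywhere convergence and support numerical design [10, 11, 12], and related constructions produce possibly irregular feedback for continuous-time control-affine systems [13]. Over a finite horizon, time-dependent Lipschitz policies are nearly optimal in the mean [14]. To our knowledge, none of these results derives a continuous, time-invariant, almost globally convergent law for general nonlinear systems from controllability. In continuous time that implication is false, by the mechanism found by Sontag and Sussmann [15].

In this paper, we show that the implication is true in discrete time for every analytic system with open constraints that are convex in the input. The failure can be confined to a set of dimension at most $n-1$. This covers the global obstruction of [1], local obstructions of Brockett type [16], and example (1).

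We also obtain a Lipschitz law under rank and compactness conditions, and we show that the regularity in both results cannot be raised to the next standard class. For analytic systems on compact manifolds with a continuous local law, it follows that MPC can be globally stabilizing with arbitrarily small jumps.

Three devices in the proofs are borrowed. Ordered patches come from Ancona and Bressan [6], nested convex-valued maps from Michael's selection theorem [17], and transversality by piecewise-linear perturbation from Thurston [18]. The main new step shows that the admissible input sets can be made arbitrarily small while every state remains controllable.

Section 2 states the main result, and Section 3 constructs the Lipschitz law and gives counterexamples. Section 4 treats global stabilization. Section 5 applies the results to $\mathrm{SO}(3)$, and Section 6 concludes.

### 1.1. Notation

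Throughout, $M$ is a connected $n$-dimensional manifold without boundary, embedded in $\mathbb R^D$. When $M$ is called analytic, so is the embedding. Smooth means $C^\infty$. The Euclidean norm is $|\cdot|$, the induced volume is $\operatorname{vol}$, and $\mathcal H^d$ and $\dim$ denote Hausdorff measure and dimension. We write $A\Subset B$ if $\operatorname{cl}A$ is a compact subset of $B$. For $\mathcal K\subset M\times\mathbb R^m$, the fiber over $x$ is $\mathcal K(x)=\{u:(x,u)\in\mathcal K\}$.

We use the following fact [19]. If an analytic function on a connected $d$-dimensional manifold is not identically zero, then its zero set has dimension at most $d-1$, and hence measure zero.

## 2. Continuous control law on manifolds

Consider the dynamics
$$x_{k+1}=f(x_k,u_k),\qquad f:\mathcal Z\to M, \tag{2}$$
where $\mathcal Z\subset M\times\mathbb R^m$ is the set of admissible pairs and $f(x_e,u_e)=x_e$ for some $(x_e,u_e)\in\mathcal Z$.

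**(A1)** The set $\mathcal Z$ is open, and every fiber $\mathcal Z(x)$ is nonempty and convex.

The basic case is $\mathcal Z=M\times\mathcal U$ with $\mathcal U$ open and convex. Strict state constraints are included by taking $M$ to be the set of allowed states, provided (A1) still holds.

The stage cost $L:\mathcal Z\to[0,\infty)$ is continuous, vanishes at $(x_e,u_e)$, and is bounded away from zero outside every neighborhood of this point. The optimal cost is
$$V(x)=\inf\sum_{k\ge0}L(x_k,u_k), \tag{3}$$
where the infimum is over admissible trajectories with $x_0=x$.

**(A2)** $V$ is finite on $M$ and continuous at $x_e$.

**Remark 1.** Call (2) *asymptotically controllable* if every state has an admissible trajectory with $(x_k,u_k)\to(x_e,u_e)$, and if this trajectory can be kept in any given neighborhood of $(x_e,u_e)$ when $x_0$ is close enough to $x_e$. Clearly (A2) implies this property.

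Conversely, the property implies (A2) for some $L$, by an argument as in [20]. Choose compact neighborhoods $G_i$ shrinking to $x_e$, from which such trajectories stay at distance less than $2^{-i}$ from $(x_e,u_e)$. By compactness, each point of $G_i$ can be steered into $G_{i+1}$ within that distance, in between $1$ and $N_i$ steps. Let $L$ be a continuous, strictly increasing function of the distance to $(x_e,u_e)$, with value at most $2^{-i}/N_i$ at distance $2^{-i}$. Then $V\le2^{1-i}$ on $G_i$, and (A2) follows.

The next assumption describes the usual terminal ingredients of MPC [1, 21]. It is optional.

**(A3)** Near $x_e$ there are a continuous law $\kappa_T$, with $\kappa_T(x_e)=u_e$, and a continuous function $F$, positive except for $F(x_e)=0$, such that
$$F(f(x,\kappa_T(x)))-F(x)\le-L(x,\kappa_T(x)). \tag{4}$$

A law $\kappa$ is *admissible* if $\kappa(x)\in\mathcal Z(x)$ for all $x$. Its infinite-horizon closed-loop cost is $J_\kappa\ge V$. Its *exceptional set* $\Lambda_\kappa$ consists of the initial states whose closed-loop trajectories do not converge to $x_e$. The main result follows; its proof is in the appendix.

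**Theorem 1.** *Let $M$ and $f$ be analytic and assume (A1) and (A2). For every compact $Q\subset M$ and $\varepsilon>0$, there is a continuous admissible law $\kappa:M\to\mathbb R^m$ with $\kappa(x_e)=u_e$ such that:*

*(i) $\dim\Lambda_\kappa\le n-1$;*

*(ii) $\int_Q(J_\kappa-V)\,d\mathrm{vol}\le\varepsilon$;*

*(iii) for every compact $Q'\subset M$ and $\eta>0$, every state can be steered asymptotically to $x_e$ by admissible inputs satisfying $|u_k-\kappa(x_k)|\le\eta$ whenever $x_k\in Q'$.*

*If (A3) also holds, then $\kappa$ can be chosen equal to $\kappa_T$ near $x_e$. In this case $x_e$ is asymptotically stable and $\Lambda_\kappa$ is closed.*

Note that (i) holds on all of $M$, which need not be compact. Without (A3), Lyapunov stability is not asserted, and (1) shows that it cannot be.

The proof repeatedly narrows the set of allowed inputs around an interpolated piecewise-constant law. A discrete-time trajectory can jump over a thin interpolation layer. Analyticity and controllability ensure that, after a bounded number of steps, almost every input sequence does so. The narrowed system therefore remains controllable, and the construction can be repeated.

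## 3. Lipschitz control law

The law in Theorem 1 is a limit, and we claim no modulus of continuity or robustness for it. In this section, we obtain both from a finite construction under stronger hypotheses on the derivatives of $f$.

**Theorem 2.** *Let $f$ be smooth and assume (A1). Suppose that $u_e=0\in\mathcal Z(x)$ for all $x$, and that $f(\mathcal Z)\subset\operatorname{int}\mathcal X$ for a compact set $\mathcal X\subset M$. Suppose further that:*

- *$\partial_xf$ is invertible and $\partial_uf$ is injective on $\mathcal Z$;*
- *the linearization at $(x_e,0)$ is stabilizable;*
- *every state can be steered asymptotically to $x_e$.*

*Then, for every $\varepsilon\in(0,1)$, there is an admissible law $\kappa$, Lipschitz on $\mathcal X$, for which $x_e$ is exponentially stable and*
$$\dim(\Lambda_\kappa\cap\mathcal X)\le n-1+\varepsilon,\qquad \operatorname{vol}\{x_0\in\mathcal X:x_k\notin O_0\}\le C\varepsilon^k.$$
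*Here $C$ is a constant and $O_0$ is an invariant neighborhood on which the closed loop is a contraction. The same law retains these properties for every plant sufficiently $C^1$-close to $f$, with $x_e$ replaced by a nearby equilibrium.*

### 3.1. Construction

Let $(A,B)$ be the linearization in a chart centered at $x_e$. Let $P\succ0$ solve the discrete-time Riccati equation with identity weights, and put $K=-(I+B^{\mathsf T}PB)^{-1}B^{\mathsf T}PA$. Then
$$A+sBK=(I-sG)A,\qquad G=B(I+B^{\mathsf T}PB)^{-1}B^{\mathsf T}P.$$
The eigenvalues of $G$ lie in $[0,1)$, so $A+sBK$ is invertible for $s\in[0,1]$.

Put $v_0(x)=Kx$. Choose small concentric balls $O_0\Subset O_0'\Subset\operatorname{int}\mathcal X$ in the $P$-norm so that $f(x,Kx)$ is a contraction of $\operatorname{cl}O_0'$ into $O_0$. Take them so small that $x\mapsto f(x,sKx)$ has an invertible derivative on $\operatorname{cl}O_0'$ for all $s\in[0,1]$.

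Each point of $\mathcal X$ can be steered into $O_0$ in finitely many steps. After a small perturbation, the inputs used are nonzero. Thicken these trajectories, working backward from their ends, and take a finite subcover. This gives open sets $O_j\Subset O_j'\Subset M$ and constant inputs $v_j\ne0$, for $1\le j\le p$, such that $O_0,\dots,O_p$ cover $\mathcal X$ and
$$\operatorname{cl}O_j'\times\{v_j\}\subset\mathcal Z,\qquad f(\operatorname{cl}O_j',v_j)\subset O_i\ \text{ for some }i<j. \tag{5}$$

For $0\le j\le p$, define
$$\Phi_j(x,s)=f(x,sv_j(x)),\qquad \Gamma_j=\{(x,s)\in\operatorname{cl}O_j'\times[0,1]:\Phi_j(x,s)\notin O_0\}.$$
On the compact set $\Gamma_j$, the derivative $\partial_x\Phi_j$ is invertible and $\partial_s\Phi_j\ne0$. For $j=0$, the latter holds because $Kx=0$ implies $\Phi_0(x,s)\in O_0$.

A *word* is a tuple $\omega=(j;j_1,\dots,j_l)$ with $l\ge0$ and $j_1>\dots>j_l\ge1$. Let $\Phi_\omega$ be $\Phi_j$ followed by $f(\cdot,v_{j_1}),\dots,f(\cdot,v_{j_l})$. Let $\Gamma_\omega\subset\Gamma_j$ be the compact set on which each $f(\cdot,v_{j_t})$ is applied at a point of $\operatorname{cl}O'_{j_t}$. For compact $\Sigma\subset M$, put
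$$\mathcal D(\Sigma)=\bigcup_\omega\{(\Phi_\omega(x,s),\partial_s\Phi_\omega(x,s)):(x,s)\in\Gamma_\omega,\ x\in\Sigma\}.$$
This is a compact set of nonzero tangent vectors. They are the directions in which an interpolation layer along $\Sigma$ stretches the state space. The next lemma makes the layers transverse to all of them.

**Lemma 3.** *There are locally Lipschitz functions $\varphi_0,\dots,\varphi_p$ on $M$, a compact set $\Sigma'$, a number $\delta_0>0$, and finitely many affine functions $\psi$ on $\mathbb R^D$, called faces, each with a compact set $B_\psi\subset M$, such that:*

*(a) $\varphi_i>\delta_0$ on $O_i$ and $\varphi_i<-\delta_0$ outside $O_i'$;*

*(b) if $|\varphi_i(x)|\le\delta_0$, then $x\in\Sigma'$ and $|\varphi_i(x)|=\psi(x)$ for a face with $x\in B_\psi$;*

*(c) for $y\in B_\psi$, the form $d\psi$ is nonzero on $T_yM$, and $|d\psi(\xi)|>|\xi|$ whenever $(y,\xi)\in\mathcal D(\Sigma')$.*

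*Proof.* Take a smooth function $\chi_i$ equal to $1$ on $\operatorname{cl}O_i$ and to $-1$ outside a compact subset of $O_i'$. Near $\Gamma_j$, the level sets of $\Phi_j$ are locally the integral curves of
$$Y_j=\partial_s-(\partial_x\Phi_j)^{-1}\partial_s\Phi_j,$$
whose component along $M$ is nonzero.

Let $q$ range over the polynomials on $\mathbb R^D$ of degree at most $n+1$. At each $(x,s)$, the map $q\mapsto(q,Y_jq,\dots,Y_j^{n+1}q)$ is onto $\mathbb R^{n+2}$, as one sees from the powers of a suitable affine function. Since $(x,s)$ ranges over only $n+1$ dimensions, parametric transversality shows the following for almost every $q$: the functions $Y_j^l(\chi_i+q)$, $0\le l\le n+1$, have no common zero on $\Gamma_j$, for any $j$.

Add such a small $q$ to $\chi_i$, multiplied by a cutoff that is supported in $O_i'$ and equals $1$ on $\{\chi_i>-1\}$. Keep the name $\chi_i$ for the result. Its zero set $\Sigma_i\subset O_i'$ is compact, and its zeros in $\Gamma_j$ are isolated along the level curves. Put $\Sigma=\bigcup_i\Sigma_i$. Then $\Phi_j$ is finite-to-one on $\Gamma_j\cap(\Sigma\times[0,1])$. Local diffeomorphisms are finite-to-one on compact sets, so $\mathcal D(\Sigma)$ contains only finitely many vectors at each point.

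For each $y\in\Sigma$, we can therefore choose a linear form $\ell$ on $\mathbb R^D$ such that
$$\|\ell|_{T_yM}\|>2,\qquad|\ell(\xi)|>2|\xi|\ \text{ for all }(y,\xi)\in\mathcal D(\Sigma). \tag{6}$$
By compactness of $\mathcal D(\Sigma)$, the same $\ell$ satisfies (6) on a compact neighborhood of $y$. Cover $\Sigma$ by the interiors of finitely many such neighborhoods $N_a$, with forms $\ell_a$. By compactness again, (6) remains true on each $N_a$ when $\Sigma$ is replaced by a small compact neighborhood $\Sigma'$.

For $z\in\Sigma_i$, choose $a$ and $r>0$ so that the box $\{x\in M:|x-z|_\infty\le2r\}$ is a compact subset of $N_a\cap\Sigma'\cap O_i'$. Define
$$\lambda_z(x)=r-|x-z|_\infty-|\ell_a(x-z)|.$$
This function is the minimum of the affine functions $r\pm(x-z)_t\pm\ell_a(x-z)$, $1\le t\le D$. By (6), these functions and their negatives satisfy (c) on the box. Outside the box, $\lambda_z<-r$.

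Select finitely many $z$ so that the sets $\{\lambda_z>0\}$ cover $\Sigma_i$, and take the corresponding affine functions and their negatives as faces. Let $\varphi_i$ be the maximum of $\chi_i$ and these $\lambda_z$. Near $\Sigma_i$, the function $\varphi_i$ is bounded below by a positive constant. Hence, for small $\delta_0$, the inequality $|\varphi_i(x)|\le\delta_0$ forces $\varphi_i(x)=\lambda_z(x)$ for some $z$, with $x$ in the box of $z$. This proves (b), and (a) holds for small $\delta_0$. ∎

For $0<\delta<\delta_0$, define
$$\kappa(x)=\sum_{j=0}^p\operatorname{sat}\!\big(\delta^{-1}\min\{\varphi_j(x),-\varphi_0(x),\dots,-\varphi_{j-1}(x)\}\big)\,v_j(x), \tag{7}$$
where $\operatorname{sat}(t)=\min\{1,\max\{0,t\}\}$. At most one term is nonzero, so $\kappa$ is admissible. It is Lipschitz on $\mathcal X$ and equals $Kx$ on $O_0$.

### 3.2. Proof of Theorem 2

For $x\in\mathcal X$, let $j(x)$ be the least index with $\varphi_j(x)>0$. Then $\kappa(x)=s(x)v_{j(x)}(x)$, where
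$$s(x)=\min\Big\{1,\ \delta^{-1}\min_{i\le j(x)}|\varphi_i(x)|\Big\}.$$
Let $S=\{x\in\mathcal X:s(x)<1\}$, which is disjoint from $O_0$. By (5), a step taken outside $S$ either decreases $j(x)$ or ends in $O_0$. A trajectory thus spends at most $p+1$ consecutive steps outside $S\cup O_0$.

Assign to each $x\in S$ a face with $s(x)=\psi(x)/\delta$ and $x\in B_\psi$. If $x$ returns to $S$, its first return is $\Phi_\omega(x,s(x))$ for a word $\omega$ with $(x,s(x))\in\Gamma_\omega$.

We now fix constants that do not depend on $\delta$. By Lemma 3(c), each $B_\psi$ is covered by finitely many pieces with bounded coordinates $(\psi,\zeta)\in\mathbb R\times\mathbb R^{n-1}$, in which
$$|x-x'|\le C_0\big(|\psi(x)-\psi(x')|+|\zeta(x)-\zeta(x')|\big). \tag{8}$$
Put $c=\min\{1/4,1/(2C_0)\}$. Choose $b>0$ with $|\xi|>b$ on $\mathcal D(\Sigma')$, and let $H\ge1$ bound the Lipschitz constants of the faces. Extend each $\Phi_\omega$ from a neighborhood of $\Gamma_\omega$ to a smooth, compactly supported map $\mathbb R^D\times\mathbb R\to\mathbb R^D$, and let $C_1$ bound its first two derivatives. Fix $\theta>0$ so that, for all small $\delta$,
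$$C_1(\theta+\delta/c)<b/(2H). \tag{9}$$

Partition $[0,1]$ into finitely many intervals of length at most $\theta$. Let $S_k$ be the set of points of $S$ whose trajectories visit $S$ at least $k$ times, counting time zero. The *$k$-itinerary* of such a point records the face and the interval containing $s$ at each of the first $k$ visits, together with the words between the visits. There are at most $R^k$ such itineraries, with $R$ independent of $\delta$.

Call two points with the same face $\psi$ *steep* if $|\psi(x)-\psi(x')|\ge c|x-x'|$.

**Lemma 4.** *If $x,x'\in S_2$ are steep and have the same 2-itinerary, then their first returns $y,y'$ are steep, and*
$$|s(y')-s(y)|\ge\frac b{2\delta}\,|s(x')-s(x)|.$$

*Proof.* Put $\Delta=s(x')-s(x)$. Then $|\Delta|\le\theta$, and steepness gives $|x'-x|\le\delta|\Delta|/c$. With $\xi=\partial_s\Phi_\omega(x,s(x))$, Taylor's formula and (9) give
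$$y'-y=\Delta\xi+e,\qquad|e|\le C_1(\theta+\delta/c)|\Delta|\le\frac b{2H}|\Delta|. \tag{10}$$
Let $\tilde\psi$ be the common face of $y$ and $y'$. Since $(y,\xi)\in\mathcal D(\Sigma')$, Lemma 3(c) yields
$$|\tilde\psi(y')-\tilde\psi(y)|\ge\tfrac12|\xi||\Delta|,\qquad|y'-y|\le2|\xi||\Delta|.$$
Both assertions follow. ∎

Put $\rho_k=\delta(2\delta/b)^{k-1}$. Since $s$ takes values in $[0,1]$, iterating Lemma 4 shows that steep points with the same $k$-itinerary satisfy $|\psi(x)-\psi(x')|\le\rho_k$. Thus any two points with the same $k$-itinerary satisfy
$$|\psi(x)-\psi(x')|\le\max\{\rho_k,\ c|x-x'|\}.$$
If they also lie in one coordinate piece and $|\zeta(x)-\zeta(x')|\le\rho_k$, then (8) gives $|x-x'|\le2C_0\rho_k$. Therefore $S_k$ is covered by $O(R^k\rho_k^{1-n})$ sets of diameter at most $2C_0\rho_k$. In particular, $\operatorname{vol}S_k=O(R^k\rho_k)$.

Choose $\delta$ so small that $R(2\delta/b)^\varepsilon<1$ and $2R\delta/b\le\varepsilon^{p+2}$. Then
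$$\dim\bigcap_kS_k\le n-1+\varepsilon,\qquad\operatorname{vol}S_k=O(\varepsilon^{(p+2)k}).$$
A trajectory that is outside $O_0$ at time $k$ has visited $S$ at least $\lfloor k/(p+2)\rfloor$ times. Its first arrival in $S$ is given by one of finitely many local diffeomorphisms, each restricted to a compact set. Taking preimages under these maps preserves both estimates up to a constant, which proves the two bounds in the theorem.

Finally, fix $\kappa$ and perturb $f$ slightly in $C^1$. The inclusions (5), the invariance of $\mathcal X$, the contraction on $\operatorname{cl}O_0$ and the invertibility of $\partial_xf(\cdot,v_j)$ persist. The new return maps are $C^1$-close to the maps $\Phi_\omega$, and they are evaluated in an arbitrarily small neighborhood of $\Gamma_\omega\cap(\Sigma'\times[0,1])$. By compactness, the strict inequalities $|d\tilde\psi(\xi)|>|\xi|>b$ persist. The error in (10) changes by an arbitrarily small multiple of $|\Delta|$, which the strict inequality (9) absorbs. Lemma 4 and the covering argument therefore apply to the perturbed plant. ∎

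### 3.3. Limits on regularity

In both examples, $y$ and $\vartheta$ are angles modulo $2\pi$, the input satisfies $|u|<1$, and $\gamma>0$ is small. We write $w=u-2\sin y$. At every state, some input gives $|w|\ge1/2$. Every admissible law has $w<-1$ at $y=\pi/2$ and $w>1$ at $y=3\pi/2$.

**Example 1 (Theorem 1 fails for Lipschitz laws and in continuous time).** Consider the analytic system
$$y_{k+1}=y_k+\gamma\,(w_k^2-1/16)^3,$$
which is modeled on [15]. The choice $w=1/4-y$ stabilizes $y=0$ on $|y|\le1/4$. Inputs with $|w|\ge1/2$ bring every state into this interval, so the system is asymptotically controllable.

For any continuous law and any small $\eta>0$, there is an interval $[y_1,y_2]\subset(\pi/2,3\pi/2)$ on which $|w+1/4|\le\eta$, with $w(y_1)=-1/4-\eta$ and $w(y_2)=-1/4+\eta$. The increment is positive at $y_1$ and negative at $y_2$. If the law is Lipschitz and $\eta$ is small, the closed-loop map is increasing on this interval, so the interval is invariant. For $\dot y=(w^2-1/16)^3$, the same interval is invariant under every continuous law.

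**Example 2 (Theorem 1 fails for smooth systems, and Theorem 2 fails for $C^1$ laws).** Let $\rho:\mathbb R\to[0,2]$ be smooth, equal to $0$ for $|w|\le1/4$ and to $2$ for $|w|\ge1/2$. Let $\beta(y)\in[0,1]$ be smooth, equal to $1$ for $|y|\le1$ and to $0$ on $[\pi/2,3\pi/2]$. Consider
$$y_{k+1}=y_k+\gamma\big(\rho(w_k)-\beta(y_k)\sin y_k\big),\qquad\vartheta_{k+1}=\vartheta_k+\gamma w_k. \tag{11}$$
Inputs with $|w|\ge1/2$ bring $y$ into $[-1/4,1/4]$. There, inputs with $|w|\le1/4$ contract $y$ and steer $\vartheta$ to zero.

The first equation alone is therefore smooth and asymptotically controllable. Yet every continuous law for it has an interval of fixed points in $(\pi/2,3\pi/2)$, where $|w|<1/4$.

The full system satisfies the hypotheses of Theorem 2 on the torus. We show that every $C^1$ law traps an open subset of the annulus $\pi/2\le y\le3\pi/2$. In the annulus, wherever $|w|\le1/4$, the closed loop is $(y,\vartheta)\mapsto(y,\vartheta+\gamma w)$. It therefore suffices to find one of the following:

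- a circle $y=\text{const}$ on which $w\equiv0$;
- an arc of such a circle on which $|w|<1/4$ and $\partial_\vartheta w>-1/\gamma$, and along which $w$ passes from positive to negative.

In either case, the same circle or arc is invariant at all nearby values of $y$.

If some zero of $w$ has $-1/\gamma<\partial_\vartheta w<0$, a short arc through it suffices. Otherwise, the zeros with $\partial_\vartheta w<0$ form a compact subset of the open annulus. By the implicit function theorem, $y$ has no maximum on this set, so the set is empty. Hence, for some $\eta\in(0,1/4)$, we have $\partial_\vartheta w>-1/\gamma$ wherever $|w|\le\eta$.

Now suppose that $w$ vanishes identically on no circle. The nonempty open sets $\{y:\max_\vartheta w>0\}$ and $\{y:\min_\vartheta w<0\}$ then cover $[\pi/2,3\pi/2]$, so they intersect. A circle on which $w$ takes both signs contains the required arc, with $|w|\le\eta$.

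## 4. Globally stabilizing control law

We first show that the dimension in Theorem 1 cannot be lowered in general when stability is required. The argument is a quantitative form of the standard homotopy obstruction [2]; see [22] for related results in continuous time.

**Theorem 5.** *Let $f$ be continuous and assume (A1). Suppose that some continuous admissible law has a closed-loop map homotopic to the identity, and that $\pi_q(M)\ne0$ for some $1\le q\le n$. Then every continuous admissible law $\kappa$ that makes $x_e$ asymptotically stable satisfies $\mathcal H^{n-q}(\Lambda_\kappa)>0$.*

*Proof.* By convexity of the fibers, the closed-loop map $g$ of $\kappa$ is homotopic to the identity. If $\alpha:S^q\to M$ misses $\Lambda_\kappa$, then $g^k\circ\alpha$ converges uniformly to $x_e$, and so $\alpha$ is null-homotopic.

Take a smooth $\alpha$ that is not null-homotopic. For small $t\in\mathbb R^D$, let $\alpha_t$ be the tubular projection of $\alpha+t$ onto $M$. Every $\alpha_t$ meets $\Lambda_\kappa$. The map $(\sigma,t)\mapsto\alpha_t(\sigma)$ is a submersion, so the preimage of $\Lambda_\kappa$ is locally diffeomorphic to a subset of $\Lambda_\kappa\times\mathbb R^{D+q-n}$. If $\mathcal H^{n-q}(\Lambda_\kappa)=0$, this preimage is $\mathcal H^D$-null. It then cannot project onto a ball of values of $t$, which is a contradiction. ∎

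By the Hurewicz theorem, every compact $M$ has such a $q$, so the Euler characteristic condition of [1, Theorem 5] is not needed here. Some condition on the input set is needed in both statements: the system $g_{k+1}=g_ku_k$, with $g_k,u_k\in\mathrm{SO}(3)$, is globally stabilized by $u_k=g_k^{-1}$.

Under the hypotheses of Theorem 5, a globally stabilizing law must have jumps. We now show that they can be arbitrarily small.

**Corollary 6.** *Let $M$ be compact, let $M$ and $f$ be analytic, and assume (A1)–(A3). Let $\kappa$ be given by Theorem 1, and let $\mathcal X_T$ be a small sublevel set of $F$ on which $\kappa=\kappa_T$. For every sufficiently small $\eta>0$, there is a horizon $N$ such that the problem*
$$\min\ F(x_N)+\sum_{i=0}^{N-1}L(x_i,u_i)\quad\text{subject to (2)},\quad|u_i-\kappa(x_i)|\le\eta,\quad x_N\in\mathcal X_T, \tag{12}$$
*is feasible at every $x_0\in M$. The resulting MPC law is globally asymptotically stabilizing and differs from $\kappa$ by at most $\eta$.*

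*Proof.* Write $u=\kappa(x)+w$. For small $\eta$, every $w$ with $|w|\le\eta$ is admissible. By Theorem 1(iii), each state is steered into $\operatorname{int}\mathcal X_T$ by a finite sequence of such corrections, and the same sequence works for nearby states. Since $w=0$ keeps $\mathcal X_T$ invariant, compactness gives a common horizon. Minimizers exist by compactness as well.

Let $V_N$ be the value of (12). The usual shift argument [21] gives $V_N(x_{k+1})\le V_N(x_k)-L(x_k,u_k)$, and (4) gives $V_N\le F$ on $\mathcal X_T$. The closed-loop cost is thus finite everywhere and tends to zero as $x_0\to x_e$. By the assumptions on $L$, this implies convergence and stability. ∎

## 5. Application to SO(3) and spacecraft attitude control

### 5.1. Three torques

In momentum variables, the variational integrator used in [1] reads
$$g_{k+1}=g_k\Psi(\Pi_k),\qquad\Pi_{k+1}=\Psi(\Pi_k)^{\mathsf T}\Pi_k+h\tau_k. \tag{13}$$
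Here $h$ is the step, $J\succ0$ is the inertia parameter, and $\Psi(\Pi)\in\mathrm{SO}(3)$ is the solution near $I_3$ of $\Psi J-J\Psi^{\mathsf T}=h\Pi^\times$, where $\Pi^\times$ is the cross-product matrix. By the inverse function theorem, $\Psi$ is analytic near a closed ball $|\Pi|\le r$.

Let $M=\mathrm{SO}(3)\times\{|\Pi|<r\}$, and let $\mathcal T$ be any open convex neighborhood of $0\in\mathbb R^3$. A torque is admissible if $\tau_k\in\mathcal T$ and $|\Pi_{k+1}|<r$. Let $L$ be any smooth stage cost as in Section 2, such as the trace cost of [1].

**Corollary 7.** *Among continuous admissible laws that asymptotically stabilize $(I_3,0)$ for (13), the least possible dimension of the exceptional set is exactly $5$. It is attained by laws whose mean cost over any prescribed compact set is arbitrarily close to optimal.*

*Proof.* Assumption (A1) holds because the constraints are convex in $\tau$ and $\tau=0$ is always admissible. The linearization is a controllable double integrator. A linear stabilizer and a large multiple of its quadratic Lyapunov function give (A3).

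Small torques opposite to $\Psi(\Pi)^{\mathsf T}\Pi$ bring the body to rest in finitely many steps. Any small constant momentum can be reached, held and removed by admissible torques, so a slow rotation about a fixed axis then brings the body to rest at $I_3$. Together with (A3), this gives (A2).

Theorem 1 now gives the upper bound and the cost estimate. The unforced map is homotopic to the identity, by replacing $\Psi(\Pi)$ with $\Psi(t\Pi)$. Since $\pi_1(M)\ne0$, Theorem 5 gives the lower bound. ∎

### 5.2. Two angular velocities

Suppose that only two angular velocity components are available:
$$g_{k+1}=g_k\exp\big(h(u_{1,k}e_1+u_{2,k}e_2)^\times\big),\qquad|u_k|<\bar u. \tag{14}$$
This system violates the discrete-time form of Brockett's condition [16]. Its linearization is not stabilizable, so the local design of [1] is unavailable.

**Corollary 8.** *For all $h,\bar u>0$, there is a continuous admissible law for (14) under which $g_k\to I_3$ for all $g_0$ outside a set of dimension at most $2$.*

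*Proof.* Let $R_i(\alpha)$ denote the rotation by $\alpha$ about $e_i$. Every rotation is a product of rotations about $e_1$ and $e_2$, and each factor can be divided into admissible steps.

For each small $\epsilon\ne0$, the map
$$(\alpha_1,\alpha_2,\alpha_3)\mapsto R_1(\alpha_1)R_2(\alpha_2)R_1(\epsilon)R_2(\alpha_3)R_1(-\epsilon)$$
is a local diffeomorphism at zero. Attitudes near $I_3$ can therefore be steered to $I_3$ in five small steps. Thus (14) is asymptotically controllable, and Remark 1 and Theorem 1 apply. ∎

## 6. Conclusion

For analytic discrete-time systems with open constraints that are convex in the input, asymptotic controllability yields a continuous feedback that converges outside a set of dimension at most $n-1$. With continuous terminal ingredients, the feedback is also asymptotically stabilizing, and on a compact manifold an arbitrarily small MPC correction makes it globally stabilizing. The dimension is exact for attitude stabilization. Under the additional hypotheses of Theorem 2, the feedback can be made Lipschitz and robust, with the bound $n-1+\varepsilon$.

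These are existence results. They do not bound the number of patches, the Lipschitz constant or the prediction horizon.

## Appendix A. Proof of Theorem 1

### A.1. Preliminaries

We begin with two observations.

**(P1)** For every compact $Q$ and neighborhood $O$ of $x_e$, there is an $N$ such that each $x\in Q$ has an admissible trajectory with $x_k\in O$ for all $k\ge N$.

Indeed, a trajectory of small cost stays in $O$. By (A2), such trajectories exist from all points of an open neighborhood of $x_e$, and every state can be steered into this neighborhood. Compactness bounds the time needed.

**(P2)** The set of admissible input sequences of length $k$ from a given state is open and connected.

Openness is clear. Deleting the last input is an open surjection with convex fibers, so connectedness follows by induction.

To treat both cases of the theorem together, we work in a slightly more general setting. Let $\Gamma\subset\mathcal Z$ be the graph of a continuous map over a compact set $T$. Assume that $L$ vanishes on $\Gamma$ and is bounded away from zero outside every neighborhood of $\Gamma$. Assume also that $V$ is finite and that $V(x)\to0$ as $\operatorname{dist}(x,T)\to0$. Without (A3), we take $\Gamma=\{(x_e,u_e)\}$.

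With (A3), let $T$ be a small compact sublevel set of $F$ around $x_e$, and let $\Gamma$ be the graph of $\kappa_T$ over $T$. By (4), $f(\Gamma)\subset\operatorname{int}T$. Choose $\sigma>0$ so that $f$ maps the $\sigma$-neighborhood $\mathcal G$ of $\Gamma$ into $T$, and replace $L$ by
$$L'=L\cdot\min\{1,\operatorname{dist}(\cdot,\Gamma)/\sigma\}.$$
The new value satisfies $V'\le V$. It tends to zero at $T$, as one sees by applying $\kappa_T$. Every trajectory of finite $L'$-cost enters $T$. For a law equal to $\kappa_T$ on $T$, the two costs agree until the trajectory enters $\mathcal G$, and so
$$J_\kappa\le J'_\kappa+\sup_{\mathcal G}L+\max_TF.$$
The last two terms can be made arbitrarily small by the choice of $T$ and $\sigma$. It therefore suffices to work in the general setting and to construct a law whose graph contains $\Gamma$, with "converges to $x_e$" replaced by "has finite cost" in (i) and (iii).

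For $\mathcal K\subset\mathcal Z$, let $V_{\mathcal K}$ be the infimum (3) over trajectories in $\mathcal K$. Call $\mathcal K$ a *tube* if it is open, contains $\Gamma$, has convex fibers, and $V_{\mathcal K}$ is finite on all of $M$. The set $\mathcal Z$ is a tube.

Put $\mathcal N_c=\{L<c\}$. For any tube, $\mathcal N_c\Subset\mathcal K$ when $c$ is small, and hence $V_{\mathcal K}=V$ near $T$. It follows that $V_{\mathcal K}$ is upper semicontinuous. To see this, follow a nearly optimal trajectory until it enters a neighborhood of $T$ on which $V_{\mathcal K}$ is small, and use the same inputs from nearby initial states.

### A.2. Narrowing a tube

**Lemma 9.** *Let $\mathcal K$ be a tube, $Q$ a compact set, $W>V_{\mathcal K}$ a continuous function on $M$, and $\eta>0$. There are a compact set $E\subset Q$ with $\dim E\le n-1$ and a constant $C$ with the following property. For every open $G\supset E$, there is a tube $\mathcal K'\subset\mathcal K$ such that:*

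*(a) for $x\in Q$, we have $\mathcal K'(x)\Subset\mathcal K(x)$ and $\operatorname{diam}\mathcal K'(x)\le\eta$;*

*(b) $V_{\mathcal K'}<W$ on $Q\setminus G$, and $V_{\mathcal K'}\le C$ on $Q$.*

*Proof.* Choose $c>0$ so that $\mathcal N_c\Subset\mathcal K$ and the fibers of $\mathcal N_c$ have diameter at most $\eta/2$. After lowering $W$ near $T$, we may assume that $W<c$ on $T$, while still $W>V_{\mathcal K}$. Choose $a_0\in(0,c]$ so that
$$a_0<W-V_{\mathcal K}\ \text{ on }Q,\qquad L(x,u)<a_0\ \Rightarrow\ W(x)<c. \tag{A.1}$$
Let $B_0=\{V_{\mathcal K}<a_0\}$, which is open. From each point of $B_0$ there is a trajectory of cost less than $a_0$, and it necessarily lies in $\mathcal N_{a_0}$.

*Step 1: patches.* From each $x\in Q$, take a trajectory in $\mathcal K$ of cost less than $W(x)-a_0$. Its tail costs tend to zero, so it lies in $B_0$ at some positive time. Working backward from that time, surround the earlier states by small balls. Label each ball by a number slightly larger than $a_0$ plus the cost remaining up to that time. Keep finitely many of these chains whose first balls cover $Q$, and order all their balls by increasing label.

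We obtain balls $B_j=\{x\in M:|x-z_j|<\rho_j\}$, inputs $v_j$ and labels $a_j$, for $1\le j\le p$. The corresponding closed balls $\bar B_j$ are compact. Let $D_j$ be the closed ball of radius $r$ about $v_j$. For small $r\le\eta/4$, each $j$ has an index $i\in\{0,\dots,j-1\}$ such that
$$\bar B_j\times D_j\subset\mathcal K,\qquad f(\bar B_j\times D_j)\subset B_i, \tag{A.2}$$
$$a_j>a_i+L(x,v_j)\quad\text{for }x\in\bar B_j. \tag{A.3}$$
Moreover, $Q$ is covered by those $B_j$, $j\ge1$, for which $a_j<W$ on $\bar B_j$.

These properties survive a small increase of the radii $\rho_j$. Consider the compositions $f_\omega$ of at most $p$ of the maps $f(\cdot,v_j)$, including the identity. Each is analytic on an open set with countably many components. Choose $\rho_j$ different from $|x_e-z_j|$, and different from every value that some $|f_\omega-z_j|$ takes identically on a component. This excludes only countably many radii.

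For $\delta\ge0$, put
$$\Sigma_\delta=\bigcup_{j=1}^p\{x\in M:\rho_j-\delta\le|x-z_j|\le\rho_j\}.$$
Let $E_\delta$ be the set of $x\in Q$ that some $f_\omega$ sends into $\Sigma_\delta$, with each factor $f(\cdot,v_j)$ applied at a point of $\bar B_j$. As $\delta\downarrow0$, these compact sets decrease to $E:=E_0$. By the choice of radii, $\dim E\le n-1$ and $x_e\notin\Sigma_0$.

*Step 2: the new tube.* With $\operatorname{sat}$ as in (7), define
$$\chi_j(x)=\operatorname{sat}\Big(\frac{\rho_j-|x-z_j|}\delta\Big),\qquad\kappa_\delta=\sum_{j=1}^p\chi_j\prod_{1\le i<j}(1-\chi_i)\,v_j.$$
For small $\delta$, every $x\in Q$ has an index $j$ with $\chi_j(x)=1$ and $a_j<W(x)$. Thus $\kappa_\delta(x)$ is a convex combination of inputs $v_i$ with $x\in B_i$ and $a_i<W(x)$. Let $j(x)$ be the least $j\ge1$ with $x\in B_j$. Then
$$\kappa_\delta(x)=v_{j(x)}\quad\text{for }x\in Q\setminus\Sigma_\delta. \tag{A.4}$$

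Define $\mathcal K_\delta(x)=\mathcal K(x)$ for $x\notin Q$, and
$$\mathcal K_\delta(x)=\operatorname{conv}\big(\{u:|u-\kappa_\delta(x)|<r\}\cup\mathcal N_{a_0}(x)\big)\quad\text{for }x\in Q.$$
By (A.2) and convexity, $\mathcal K_\delta(x)\Subset\mathcal K(x)$ on $Q$. The set $\mathcal K_\delta$ is open, because its part over the closed set $Q$ is relatively open and contained in $\mathcal K$. It has convex fibers and contains $\mathcal N_{a_0}\supset\Gamma$.

Let $x\in Q$. If $\mathcal N_{a_0}(x)$ is empty, the fiber has diameter $2r$. Otherwise $W(x)<c$ by (A.1). Every $v_i$ that contributes to $\kappa_\delta(x)$ then satisfies $L(x,v_i)<a_i<c$. Hence $\kappa_\delta(x)\in\operatorname{conv}\mathcal N_c(x)$, and the diameter is at most $\eta/2+2r\le\eta$. This proves (a) for $\mathcal K_\delta$.

*Step 3: states that avoid the layer.* From $x\in Q\setminus E_\delta$, apply $u_k=v_{j(x_k)}$ until the state is in $B_0$, and then finish inside $\mathcal N_{a_0}$. By (A.2), the index decreases at each step until $B_0$ is reached. By (A.4), the trajectory lies in $\mathcal K_\delta$. By (A.3), its cost is at most $a_{j(x)}<W(x)$. Since $E_\delta\subset G$ for small $\delta$, the first part of (b) follows.

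*Step 4: all states remain controllable.* Apply (P1) to $Q$ and the neighborhood $M\setminus\Sigma_0$ of $x_e$, and let $N$ be the resulting time.

By a partition of unity, choose continuous functions $\kappa_0$ and $r_0>0$ on $M$ such that the closed ball of radius $r_0(x)$ about $\kappa_0(x)$ lies in $\mathcal K(x)$. Let $\mathcal C$ consist of all these pairs $(x,u)$, together with the pairs that satisfy
$$x\in Q,\qquad u\in\operatorname{conv}\bigcup_{j:\,x\in\bar B_j}D_j.$$
Then $\mathcal C\subset\mathcal K$, and its part over any compact set is compact. The states reachable from $Q$ within $\mathcal C$ in at most $N$ steps thus form a compact set $\hat Q$, which does not depend on $\delta$.

As in Step 1, append balls $B_{p+1},\dots,B_{\hat p}$ and inputs $v_{p+1},\dots,v_{\hat p}$ so that the balls cover $\hat Q$ and (A.2) holds with some input radius $\hat r\le\min\{r,\min_{\hat Q}r_0\}$. No labels are needed for these balls. Extend $j(x)$ to the longer list, and leave $\kappa_\delta$ and $\Sigma_\delta$ unchanged.

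Starting from $x\in Q$, choose each input uniformly at random in an open ball of radius $\hat r$, with the following center:

- for $k<N$, the center is $\kappa_\delta(x_k)$ if $x_k\in Q$, and $\kappa_0(x_k)$ otherwise;
- for $k\ge N$, the center is $v_{j(x_k)}$.

Stop at the first $k\ge N$ with $x_k\in B_0$. By (A.2), this happens no later than time $N+\hat p$. All pairs used lie in a compact set $\hat{\mathcal C}\subset\mathcal K$ that is independent of $x$ and $\delta$. By (A.4), they lie in $\mathcal K_\delta$ unless $x_k\in\Sigma_\delta$ for some $k\ge N$.

Let $m_{k,\delta}(x)$ be the Lebesgue measure of the set of input sequences of length $k$ from $x$ whose pairs lie in $\hat{\mathcal C}$ and whose endpoint lies in $\Sigma_\delta$. Each random input has conditional density at most $1/\nu$, where $\nu$ is the volume of a ball of radius $\hat r$ in $\mathbb R^m$. Therefore
$$\Pr\{\text{the trajectory leaves }\mathcal K_\delta\}\le\sum_{k=N}^{N+\hat p}\nu^{-k}\,m_{k,\delta}(x). \tag{A.5}$$
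This bound does not involve the steepness of $\kappa_\delta$.

Fix $x\in Q$, $k\ge N$ and $j\le p$. The function $|x_k-z_j|^2-\rho_j^2$ is analytic in the input sequence. Its domain is connected by (P2), and it is not identically zero by the choice of $N$. Hence $m_{k,0}(x)=0$.

Each $m_{k,\delta}$ is upper semicontinuous on $Q$, since it is the measure of the sections of a compact set. These functions decrease to $m_{k,0}=0$ as $\delta\downarrow0$. By Dini's theorem, the convergence is uniform. For small $\delta$, the bound (A.5) is thus less than one for every $x\in Q$.

Every $x\in Q$ therefore has a trajectory in $\mathcal K_\delta$ of cost at most
$$C:=(N+\hat p)\max_{\hat{\mathcal C}}L+a_0,$$
and $C$ does not depend on $\delta$ or $G$. From a state outside $Q$, follow a finite-cost trajectory in $\mathcal K$ until it first meets $Q$, if it ever does, and then continue as above. Hence $V_{\mathcal K_\delta}$ is finite on $M$, and $\mathcal K'=\mathcal K_\delta$ is the required tube for small $\delta$. ∎

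### A.3. Passage to the limit

Take compact sets $Q=Q_1\subset Q_2\subset\cdots$ whose interiors cover $M$, and put $\mathcal K_1=\mathcal Z$. Since $V$ is finite and upper semicontinuous, there is a continuous $W_1>V$ with $\int_Q(W_1-V)\,d\mathrm{vol}<\varepsilon/2$.

Given $\mathcal K_l$ and $W_l$, apply Lemma 9 on $Q_l$ with $\eta=2^{-l}$, and obtain $E_l$ and $C_l$. Since $\dim E_l\le n-1$, we can cover $E_l$ by open balls, with diameters $d_{l,i}$ and union $G_l$, such that
$$\sum_id_{l,i}^{\,n-1+1/l}<2^{-l},\qquad C_l\operatorname{vol}G_l<2^{-l-1}\varepsilon. \tag{A.6}$$
Let $\beta_l:M\to[0,1]$ be continuous, zero outside $G_l$, and equal to one on an open set $G\supset E_l$. Let $\mathcal K_{l+1}$ be the tube that the lemma provides for $G$. Then
$$V_{\mathcal K_{l+1}}<W_{l+1}:=W_l+C_l\beta_l\quad\text{on }Q_l.$$
Extend $W_{l+1}$ from $Q_l$ to a continuous strict majorant of $V_{\mathcal K_{l+1}}$ on $M$. This is possible by upper semicontinuity and a partition of unity.

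By Lemma 9(a), the intersection $\bigcap_l\mathcal K_l(x)$ is a single point, which we call $\kappa(x)$. The law $\kappa$ is admissible and its graph contains $\Gamma$. Suppose $x\in\operatorname{int}Q_l$. Since $\mathcal K_{l+1}$ is open, $\kappa(x)\in\mathcal K_{l+1}(x')$ for all $x'$ near $x$, and hence $|\kappa(x')-\kappa(x)|\le2^{-l}$. Thus $\kappa$ is continuous. Property (iii) follows by using finite-cost trajectories in $\mathcal K_l$ for large $l$.

Fix $x$, and for each $l$ choose a trajectory from $x$ in $\mathcal K_l$ of cost less than $W_l(x)$. The fibers shrink to $\kappa$ uniformly on compact sets. By induction on $k$, the $k$th pairs of these trajectories converge to the $k$th pair of the closed-loop trajectory. Fatou's lemma gives
$$J_\kappa(x)\le\liminf_{l\to\infty}W_l(x). \tag{A.7}$$
On $Q$, the right-hand side equals $W_1+\sum_lC_l\beta_l$. Together with (A.6), this proves (ii).

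If $x$ belongs to only finitely many of the sets $G_l$, then $W_l(x)$ is eventually constant, and (A.7) shows that $J_\kappa(x)$ is finite. Therefore
$$\Lambda_\kappa\subset\bigcap_{l_0\ge1}\ \bigcup_{l\ge l_0}G_l.$$
By (A.6), this set is $\mathcal H^d$-null for every $d>n-1$, which proves (i).

Under (A3), the law equals $\kappa_T$ on the neighborhood $T$, so (4) gives asymptotic stability. The basin of attraction is then open, and $\Lambda_\kappa$ is closed. ∎
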